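\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\zz}{\mathbb{Z}}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}

\swapnumbers
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title[A Uniform Expansion for the Two-sample Statistic]{A Uniform
Second-order Expansion for the Two-sample Kolmogorov--Smirnov Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For samples of sizes $m$ and $n$, let $N_e=mn/(m+n)$. The null distribution
of the Kolmogorov--Smirnov statistic differs from its limit by a term of order
$N_e^{-1/2}$. Hodges showed in 1958 that this term can oscillate, so that there
is no asymptotic expansion of the usual kind. We determine the term for all
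pairs $(m,n)$, for the one- and two-sided statistics, with a remainder
$O(1/N_e)$ that is uniform in $m$ and $n$. It is a shift of the argument of the
limit law, and the shift has two parts. One is a continuous function of $m/n$
with a cusp at every rational. The other is periodic and is determined by a
single rational approximation to $m/n$.

As consequences we find exactly which sequences of sample sizes show Hodges'
oscillation, answer a question of Wei and Dudley on Stephens' approximation,
and obtain the asymptotics of their largest ratio of a $p$-value to the
Dvoretzky--Kiefer--Wolfowitz--Massart bound. We also prove a local limit
theorem, in which the point probabilities depend on the inverse of $m$ modulo
$m+n$.
\end{abstract}

\maketitle

\section{Introduction}
Let $F_m$ and $G_n$, $1\le m\le n$, be the empirical distribution functions of
two independent samples from one continuous distribution. Put
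$$
N=m+n,\qquad p=m/N,\qquad q=n/N,\qquad N_e=mn/N,\qquad s=\sqrt{N_e},
$$
so that $m/2\le N_e<m$. The Kolmogorov--Smirnov statistics are
$$
KS_{m,n}=s\sup_x|(F_m-G_n)(x)|,\qquad KS^+_{m,n}=s\sup_x(F_m-G_n)(x).
$$
Their values are among the numbers $M=sk/\mathrm{lcm}(m,n)$, $k\in\zz$, which we
call \emph{lattice values}. Write $P_{m,n,M}=\Pr(KS_{m,n}\ge M)$ and
$P^+_{m,n,M}=\Pr(KS^+_{m,n}\ge M)$. As $m\to\infty$ these tend to
$$
\beta(M)=2\sum_{i\ge1}(-1)^{i-1}e^{-2i^2M^2}
\qquad\text{and}\qquad \beta_+(M)=e^{-2M^2}.
$$

The convergence is slow and irregular. In the tables of Wei and Dudley
\cite{WD}, the relative error of $\beta(M)$ near the $0.05$ level is about
$1\%$ for $(m,n)=(40,40)$, $36\%$ for $(39,40)$, and still $14\%$ for
$(399,400)$. So one would like to know the next term. For $m=n$ there are an exact
formula \cite{GK} and a complete expansion \cite{Kemperman}. If $n/m$ is a fixed
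rational number, the problem concerns a single lattice random walk. This is, as
far as we know, the setting of the expansions of Korolyuk \cite{Korolyuk},
Borovkov \cite{Borovkov} and Borovskikh \cite{Borovskikh}. When the ratio
varies, Hodges \cite{Hodges} showed by an example with nearly equal sample sizes
that the coefficient of $1/s$ need not converge. Wei and Dudley
\cite[Subsection 3.5]{WD} took this as evidence that an error of order $1/s$
cannot be removed by any approximation implying an asymptotic expansion. Their
computations also show a marked dependence on whether $n/m$ is a simple fraction.

We will give the term of order $1/s$ for every pair $(m,n)$. It has three
ingredients. First, let $S_k$ be a binomial $(k,p)$ variable minus its mean,
let $\zeta$ be the Riemann zeta function, and set
\beq\label{rho}
\rho(p)=-\zeta(\tfrac12)\sqrt{\frac{pq}{2\pi}}
-\sum_{k=1}^\infty\frac1k\left(ES_k^+-\sqrt{\frac{kpq}{2\pi}}\right).
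\eeq

Second, for $t>0$ let
$$
h^+_M(t)=\frac{M}{\sqrt{2\pi t^3}}\,e^{-M^2/(2t)},\qquad
h_M(t)=\sum_{i\ge0}(-1)^ih^+_{(2i+1)M}(t),
$$
and let both vanish for $t\le0$. They are the densities of the time at which
Brownian motion leaves $(-\infty,M)$, respectively $(-M,M)$, through $M$. Put
\beq\label{w}
w_M(t)=\frac{4\sqrt{2\pi}\,h_M(t)h_M(1-t)}{|\beta'(M)|},\qquad
w^+_M(t)=\frac{2\sqrt{2\pi}\,h^+_M(t)h^+_M(1-t)}{|\beta_+'(M)|}.
\eeq
The identity $h^+_x*h^+_y=h^+_{x+y}$ shows that these are probability densities
on $[0,1]$. With $\Phi$ the standard normal distribution function,
\beq\label{wcdf}
\int_0^\theta w^+_M(t)\,dt
=\Phi\bigl(M(2\theta-1)/\sqrt{\theta(1-\theta)}\bigr),\qquad 0<\theta<1.
\eeq

Third, by Dirichlet's approximation theorem there is a reduced fraction
$a/r\in[0,1]$ such that
\beq\label{dir}
1\le r\le\sqrt N\qquad\text{and}\qquad |\ell|\le\sqrt N,
\quad\text{where }\ \ell=rm-aN.
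\eeq
Choose any such fraction. Let $\langle x\rangle$ be the number in $(0,1]$
congruent to $x$ modulo $1$, let $\psi(x)=\frac12-\langle x\rangle$, and set
\beq\label{omega}
\omega=\omega_{m,n}(M)=\frac1r\int_0^1w_M(t)\,\psi(rsM+\ell t)\,dt .
\eeq
Define $\omega^+$ in the same way from $w_M^+$. Our main result is the following.

\begin{theorem}\label{main}
For each $M_0>0$ there is a constant $C$ such that for all $1\le m\le n$ and all
$M\ge M_0$:
\begin{itemize}
\item[$(a)$] The two-sided probability satisfies
\beq\label{expansion}
\left|P_{m,n,M}-\beta(M)-\beta'(M)\,\frac{\rho(p)+\omega}{\sqrt{N_e}}\right|
\le\frac{C(1+M)^Ce^{-2M^2}}{N_e}.
\eeq
\item[$(b)$] The same holds with $P^+,\beta_+,\omega^+$ in place of
$P,\beta,\omega$.
\item[$(c)$] Both $|\omega|$ and $|\omega^+|$ are at most
$C(1+M)^Cr^{-1}(1+|\ell|)^{-2}$. They can be omitted from $(a)$ and $(b)$ for all
but $O(X^{3/2})$ of the pairs with $m+n\le X$.
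\end{itemize}
\end{theorem}

\begin{remark}
Thus $\beta(M+(\rho+\omega)/s)$ has relative error $O(1/m)$ at any fixed level,
with no condition on the size or the arithmetic of $n/m$. The order of the
remainder is best possible. For $m=n$ and lattice values $M$ we have
$\rho+\omega^+=0$, while the formula of \cite{GK} gives
$P^+_{n,n,M}=e^{-2M^2}(1+(M^2-\frac23M^4)/n+O(n^{-2}))$ for bounded $M$. We have
not computed $C$, and (\ref{expansion}) is informative only for $M$ up to a small
power of $N_e$.
\end{remark}

The next theorem locates Hodges' oscillation. We put $\rho(0)=1/6$.

\begin{theorem}\label{hodges}
Let $(m,n)$ run through a sequence with $m\to\infty$ and $p\to p_0$. If
$p_0=a_0/r_0$ in lowest terms, put $\ell_0=r_0m-a_0N$. Let $M\to z>0$ through
lattice values, and let $\Gamma=\sqrt{N_e}\,(P_{m,n,M}-\beta(M))/\beta'(z)$.
\begin{itemize}
\item[$(a)$] If $p_0$ is irrational, or if $|\ell_0|\to\infty$, then
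$\Gamma\to\rho(p_0)$.
\item[$(b)$] If $\ell_0=0$ throughout, then $\Gamma\to\rho(p_0)-1/(2r_0)$.
\item[$(c)$] If $\ell_0$ is a nonzero constant, then the limit points of
$\Gamma$, over all choices of $M\to z$, fill an interval of positive length
centered at $\rho(p_0)$.
\end{itemize}
The same holds for the one-sided statistic.
\end{theorem}

Every sequence with $m\to\infty$ has a subsequence of one of these types. So the
oscillation occurs exactly along the lines of rational slope in the $(m,n)$ plane
that miss the origin. Case (b) is the classical one of a fixed ratio. Even in case
(a), the coefficient is not a smooth function of the ratio:

\begin{proposition}\label{cusp}
$(a)$ The function $\rho$ is continuous on $[0,\frac12]$, and there
$\frac16-\frac p{12}\le\rho(p)\le\frac16+\frac p6$. The upper bound is attained
when $1/p$ is an integer.
\par\noindent
$(b)$ For each reduced fraction $a/r\in(0,1)$, as $\delta\to0$,
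$$
\rho\Bigl(\frac ar+\delta\Bigr)=\rho\Bigl(\frac ar\Bigr)
-\frac{\zeta(3/2)+o(1)}{\pi\sqrt{2\pi ra(r-a)}}\,\sqrt{|\delta|}.
$$
\end{proposition}

The value $\rho(0)=1/6$ is Smirnov's one-sample correction \cite{Smirnov}.
The individual probabilities are much more irregular than the tails. Consecutive
lattice values can have quite different probabilities, according to the following
rule.

\begin{theorem}\label{local}
Let $m$ and $n$ be relatively prime, let $M=sk/(mn)$, and define $0\le j<N$ by
$mj\equiv-k\pmod N$. Uniformly for $M$ in compact subsets of $(0,\infty)$,
$$
\Pr(KS^+_{m,n}=M)=\frac{4Me^{-2M^2}}{N\sqrt{N_e}}
\left(w_M^+(j/N)+O(N_e^{-1/2})\right).
$$
\end{theorem}

Finally, let $r_{\max}(m,n)$ be the maximum over lattice values $M>0$ of the ratio
of $P_{m,n,M}$ to the Dvoretzky--Kiefer--Wolfowitz--Massart (DKWM) bound
$2e^{-2M^2}$. This is the main quantity tabulated in \cite{WD}. For each
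$3\le m\le100$, its largest value over $m<n\le200$ was found there at $n=2m$.

\begin{theorem}\label{rmax}
Let $m\to\infty$. Suppose either that $p=a_0/r_0<1/2$ is a fixed reduced
fraction, and put $\gamma=\rho(p)-1/(2r_0)$, or that $p$ tends to a limit $p_0$
which is irrational or $0$, and put $\gamma=\rho(p_0)$.
\begin{itemize}
\item[$(a)$] We have $1-r_{\max}(m,n)\sim2\gamma\sqrt{(\ln N_e)/(3N_e)}$. The
maximum is attained at a $p$-value $N_e^{-1/6+o(1)}$.
\item[$(b)$] Always $\gamma\ge1/18$, with equality only for $n=2m$.
\item[$(c)$] Nevertheless $r_{\max}(m,m+1)>r_{\max}(m,2m)$ for all large $m$.
\end{itemize}
\end{theorem}

Part (b) accounts for the pattern in the tables, and part (c) shows that the
pattern eventually fails. Theorem \ref{main} is proved in Section \ref{proofsec}
and the other statements in Section \ref{special}. The Appendix compares the
expansion with exact values.

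\section{Proof of Theorem \ref{main}}\label{proofsec}

The idea of correcting a Brownian approximation by the mean overshoot of a random
walk was developed by Siegmund \cite{Siegmund} and Siegmund and Yuh \cite{SY}; see
also Keener \cite{Keener}. In that work the step distribution is essentially
fixed, and the overshoot is asymptotically independent of the crossing time.
Here the steps change with $m$ and $n$, and the overshoot is a function of the
crossing time. We therefore avoid renewal theory. We first estimate the probability
that a given point is a ladder point (Lemma \ref{ladder}), by an approximate
reflection similar to that of Denisov, Tarasov and Wachtel \cite{DTW1,DTW2}. We then
use two exact identities, (\ref{cob1}) and (\ref{cob2}), to make the dependence on
the law of the ladder height telescope. This is why no Diophantine condition is
needed.

\begin{notation}
We do not assume $m\le n$ before Lemma \ref{tail}. Let $\kappa=q-p$ and $b=sM$.
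Let $S_i=\xi_1+\dots+\xi_i$, where the $\xi_i$ are independent and equal $q$ with
probability $p$ and $-p$ with probability $q$. Then
\beq\label{moments}
E\xi_1=0,\qquad E\xi_1^2=pq=s^2/N,\qquad E\xi_1^3=\kappa pq,\qquad E\xi_1^4\le pq.
\eeq
The \emph{reflected walk} $-S$ is of the same kind, with $p$ and $q$ exchanged.
Put $u_k(x)=\Pr(S_k=x)$, and $u_k=0$ for $k<0$. Let
$$
T=\min\{i\ge1:S_i>0\},\quad H=S_T,\qquad
T_-=\min\{i\ge1:S_i\le0\},\quad H_-=-S_{T_-},
$$
and $\mu_+=EH$, $\mu_-=EH_-$, $\rho_+=EH^2/(2\mu_+)$, $\rho_-=EH_-^2/(2\mu_-)$.
\end{notation}

Given $S_N=0$, the sequence $S_1,\dots,S_N$ is distributed as $N_e(F_m-G_n)$ at
the order statistics of the pooled sample. To treat both statistics together, put
$A=M$, $h=h_M$, $w=w_M$ in the two-sided case, and $A=\infty$, $h=h^+_M$,
$w=w_M^+$ in the one-sided case. If $\tau$ is the exit time of $S$ from $(-sA,b)$,
the probability we want is
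\beq\label{start}
P=E[u_{N-\tau}(-S_\tau);\ \tau<N]\,/\,u_N(0).
\eeq

We use two facts from \cite[Chapter XVIII]{Feller}: $\mu_+\mu_-=pq/2$, and
\beq\label{baxter}
1-Ez^Te^{-\theta H}
=\exp\Bigl(-\sum_{k\ge1}\frac{z^k}kE[e^{-\theta S_k};S_k>0]\Bigr),
\qquad 0<z<1,\ \theta\ge0.
\eeq
Since $H\le q$ and $H_-\le p$, the first gives
\beq\label{mu}
q/2\le\mu_+\le q,\qquad p/2\le\mu_-\le p.
\eeq
Let $\Lambda(\theta)=\ln Ee^{\theta\xi_1}$, and let $E_\theta$ refer to the tilted
walk, whose likelihood ratio at time $i$ is $e^{\theta S_i-i\Lambda(\theta)}$.
Formulas like the next one go back to Lai \cite{Lai}.

\begin{lemma}\label{rholemma}
The series $(\ref{rho})$ converges uniformly on compact subsets of $(0,1)$, and
$\rho_\pm=\rho(p)\pm\kappa/6$. Exchanging $p$ and $q$ exchanges $\rho_+$ and
$\rho_-$.
\end{lemma}

\begin{proof}
De Moivre's formula for the binomial mean deviation reads
$ES_k^+=iq\binom kip^iq^{k-i}$ with $i=\lfloor kp\rfloor+1$. Put
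$B_2(x)=\langle x\rangle^2-\langle x\rangle+\frac16$. Stirling's formula gives,
uniformly on compact sets,
\beq\label{terms}
\frac1k\left(ES_k^+-\sqrt{\frac{kpq}{2\pi}}\right)
=\frac{pq/6-B_2(kp)}{2\sqrt{2\pi pq}\;k^{3/2}}+e_k(p),\qquad e_k(p)=O(k^{-5/2}).
\eeq
This proves convergence. Now fix $p$, put $z=e^{-\Lambda(\theta)}$, and let
$\theta\downarrow0$. The tilted walk has positive drift, so $Ez^Te^{\theta H}=1$.
Hence $1-Ez^T=\theta Ez^TH+\frac12\theta^2Ez^TH^2+O(\theta^3)$. The logarithmic
derivative of (\ref{baxter}) at $0$ then gives
$$
\sum_k\frac{z^k}kES_k^+=\frac{Ez^TH}{1-Ez^T}=\frac1\theta-\rho_++o(1).
$$
Also $\sum_kz^kk^{-1/2}=\sqrt{\pi/\Lambda(\theta)}+\zeta(\frac12)+o(1)$ and
$\sqrt{pq/(2\Lambda(\theta))}=1/\theta-\kappa/6+o(1)$. By Abel's theorem,
$\rho(p)=\rho_+-\kappa/6$.

The strict descending ladder height has the law of $H_-$ given $H_->0$. So the
constant $\rho_+$ of the reflected walk is $\rho_-$. Since $ES_k^+=ES_k^-$, we have
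$\rho(p)=\rho(q)=\rho_-+\kappa/6$.
\end{proof}

\begin{notation}
Constants $c,C>0$ may depend on $M_0$. We write $U=O_*(V)$ if $|U|\le C(1+M)^CV$.
Through Proposition \ref{central} we assume
\beq\label{range}
M_0\le M\le s^{1/10},\qquad s\ge s_0,
\eeq
where $s_0$ is large and depends only on $M_0$. Let
$g(t,y)=(2\pi t)^{-1/2}e^{-y^2/(2t)}$ for $t>0$ and $g(t,y)=0$ for $t\le0$.
Errors will be measured with the weight
$$
W(t,y)=\exp(2M|y|-2M^2t).
$$
Put $Z_i=(i/N,S_i/s)$ and $W_i=W(Z_i)$.
\end{notation}

Changing $t$ by $O(1/N)$ and $y$ by $O(1/s)$ changes $W$ by a bounded factor. Also
\beq\label{Wprop}
W(t,z)\le W(t-v,z-y)W(v,y),\qquad W(t,M)W(1-t,M)=W(1,2M)=e^{2M^2}.
\eeq
For each fixed partial derivative $\partial g$, of order $0$ or more, and fixed
$i\ge0$,
\beq\label{gbound}
t^{-i}\,\partial g(t,y)=O_*(1/W(t,y)),\qquad 0<t\le1,\ |y|\ge M/2.
\eeq
Indeed, $gW=(2\pi t)^{-1/2}\exp(-(|y|-2Mt)^2/(2t))$, and $t^{-i}\partial g/g$ is a
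polynomial in $y$ and $1/t$. This settles $t\ge1/8$. For $t<1/8$ the exponential is
at most $e^{-y^2/(8t)}$, which absorbs the polynomial.

Since $h^+_x(t)=-g_y(t,x)$ and $|\beta'(M)|\ge ce^{-2M^2}$, it follows that
\beq\label{hbound}
h^{(i)}(t)=O_*(1/W(t,M))\quad(t\le1),\qquad w^{(i)}=O_*(1).
\eeq
These bounds use only $M\ge M_0$. By Taylor's formula and (\ref{moments}), a smooth
function $f$ satisfies
\beq\label{step}
Ef\Bigl(t+\frac1N,\,y+\frac{\xi_1}s\Bigr)-f(t,y)
=\frac1N\Bigl(f_t+\frac12f_{yy}+\frac\kappa{6s}f_{yyy}\Bigr)(t,y)
+O\Bigl(\frac{\|f\|}{Ns^2}\Bigr),
\eeq
where $\|f\|$ bounds the derivatives of order at most $4$ on
$[t,t+\frac1N]\times[y-\frac1s,y+\frac1s]$.

\begin{lemma}\label{edge}
Let $\hat g=g-\kappa t\,g_{yyy}/(6s)$. If $t=k/N\le1$, $M/2\le|y|\le2M$, and
$sy+pk\in\zz$, then
$$
s\,u_k(sy)=\hat g(t,y)+O_*\bigl(s^{-2}/W(t,y)\bigr).
$$
Moreover $s\,u_N(0)=(2\pi)^{-1/2}(1+O(s^{-2}))$.
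\end{lemma}

\begin{proof}
Let $t\ge s^{-1/4}$. Then $kp$ and $kq$ are at least $s^2t$, which is much larger
than $s|y|$. Stirling's formula gives, uniformly in $p$,
$$
s\,u_k(sy)=g(t,y)\exp\left[\frac\kappa{6s}\Bigl(\frac{y^3}{t^2}-\frac{3y}t\Bigr)
+O\Bigl(\frac{y^4}{s^2t^3}+\frac1{s^2t}\Bigr)\right].
$$
This is also valid for $t=1$, $y=0$. The exponent is bounded by (\ref{range}), so
the right side is $\hat g+O_*(s^{-2}t^{-4}g)$, and (\ref{gbound}) applies. For
$0<t<s^{-1/4}$, both $|\hat g|$ and, by Bernstein's inequality, $s\,u_k(sy)$ are at
most $\exp(-cM^2s^{1/4})$, whereas $1/W\ge e^{-4M^2}$. For $t\le0$ both vanish.
\end{proof}

\begin{lemma}\label{weights}
Let $\nu$ be a stopping time with $1\le\nu\le N$. Then $(a)$ $EW_\nu\le C$.
\par\noindent
$(b)$ If $S_\nu\le1$ almost surely, or $S_\nu\ge-1$ almost surely, then
$$
E\Bigl[(1+W_\nu)\Bigl(\frac\nu N+1\wedge\frac{|S_\nu|}s\Bigr)\Bigr]
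+\frac1NE\sum_{i<\nu}W_i=O_*(1/s).
$$
Both statements also hold conditionally on $\xi_1$.
\end{lemma}

\begin{proof}
Let $\lambda=2M/s$. For small $\theta$ we have
$\Lambda(\theta)=pq\theta^2(\frac12+O(|\theta|))$, so
$N\Lambda(\pm\lambda)=2M^2+O(1)$. Thus for $i\le N$, $W_i$ is at most $C$ times the
sum of the likelihood ratios for $\lambda$ and $-\lambda$. This gives (a), and it
reduces (b) to
\beq\label{tilt}
E_\theta\bigl[\nu/N+1\wedge(|S_\nu|/s)\bigr]=O_*(1/s),\qquad\theta=0,\pm\lambda.
\eeq
By reflection we may assume $S_\nu\le1$. Put
$\alpha=2\lambda-\theta\in[\lambda,3\lambda]$ and
$\delta=\Lambda(2\lambda)-\Lambda(\theta)\ge M^2/N$. Optional stopping gives
$E_\theta e^{\alpha S_\nu-\delta\nu}=1$. So the nonnegative variable
$Y=\alpha(1-S_\nu)+\delta\nu$ satisfies
$$
E_\theta(1\wedge Y)\le2E_\theta(1-e^{-Y})=2(1-e^{-\alpha})\le6\lambda,
$$
which implies (\ref{tilt}). Given $\xi_1$, the martingales start from
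$e^{O(\lambda)}$ instead of $1$, and the same argument applies.
\end{proof}

\begin{lemma}\label{ladder}
Let $1\le j<N$, $t=j/N$, $b-1\le x\le b$, and $x+pj\in\zz$. Put
$$
\Pi(j,x)=\Pr(S_j=x,\ \ -sA<S_i<x\ \text{ for }0\le i<j).
$$
Then
$$
\Pi(j,x)=\frac1{N\mu_+}\left(h(t)+O_*\Bigl(\frac1{s\,W(t,M)}\Bigr)\right).
$$
\end{lemma}

\begin{proof}
Write $z=x/s$ and $\epsilon=1/W(t,M)$. Reversing the order of the steps shows that
$\Pi(j,x)$ is the probability that $S_j=x$ and $0<S_i<x+sA$ for $1\le i\le j$. This
event requires $\xi_1=q$. Let $E'$ be expectation given $\xi_1=q$. Let $\nu$ be the
first $i\ge1$ with $S_i\notin(0,x+sA)$, or $N$ if that is smaller. By the Markov
property,
\beq\label{markov}
\Pi(j,x)/p=u_{j-1}(x-q)-E'u_{j-\nu}(x-S_\nu).
\eeq

The method of images for the interval $I=(0,z+A)$ gives the function
$$
K(v,y)=\sum_{i\in\zz}\bigl[g(t-v,\ z+2i(z+A)-y)-g(t-v,\ -z+2i(z+A)-y)\bigr],
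$$
where only $i=0$ is kept if $A=\infty$. It vanishes when $y$ is an endpoint of $I$.
Put
$$
V(v,y)=g(t-v,z-y)-K(v,y),\qquad \Delta(v,y)=s\,(\hat g-g)(t-v,z-y).
$$
All three functions vanish for $v\ge t$. The function $V$ is a signed sum of terms
$g(t-v,z'-y)$. The points $z'$ are at distance at least $z$ from $I$ and at least
$M$ from each other, so $\sum_{z'}1/W(t,z')\le C\epsilon$. By (\ref{Wprop}) and
(\ref{gbound}), each derivative of $V$ is $O_*(\epsilon W(v,y))$ for $v\ge0$ and
$y$ within $1/s$ of $I$. The same bound holds for $K$, $\Delta$ and their
derivatives when $y$ is within $1/s$ of an endpoint. If $z=M$, then
$K_y(0,0)=2h(t)$. Since $|z-M|\le1/s$, in general
\beq\label{Ky}
K_y(0,0)=2h(t)+O_*(\epsilon/s).
\eeq

By (\ref{markov}), (\ref{Wprop}), and Lemmas \ref{edge} and \ref{weights}(a),
$$
s\,\Pi(j,x)/p=E'[f(Z_1)-f(Z_\nu)]+O_*(\epsilon s^{-2}),\qquad f=K+V+\Delta/s.
$$
Since $V_v+\frac12V_{yy}=0$ and $S_\nu\ge-1$, (\ref{step}) and Lemma
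\ref{weights}(b) give
$$
E'[V(Z_1)-V(Z_\nu)]=O_*\Bigl(\frac\epsilon{Ns}E'\sum_{i<\nu}W_i\Bigr)
=O_*(\epsilon s^{-2}).
$$
Let $B=\{S_\nu\le0\}$. Off $B$, either $\nu=N$ or the walk has left at the top.
Hence $E'[1+W_\nu;B^c]=O_*(1/s)$ by Lemma \ref{weights}(b). In both of these cases
$(K+\Delta/s)(Z_\nu)=O_*(\epsilon W_\nu/s)$. On the other hand, if $|S_i|\le1$, then
$$
(K+\Delta/s)(Z_i)=\frac{K_y(0,0)S_i+\Delta(0,0)}s
+O_*\Bigl(\frac\epsilon s\Bigl(\frac1s+\frac iN\Bigr)\Bigr).
$$
We apply this with $i=1$, and on $B$ with $i=\nu$, where $S_\nu=-H_-$. Using Lemma
\ref{weights}(b) once more, we get
$$
s\,\Pi(j,x)/p=K_y(0,0)\,(q+E'H_-)/s+O_*(\epsilon s^{-2}).
$$
Conditioning on the first step gives $\mu_-=p(q+E'H_-)$. The lemma now follows from
(\ref{Ky}), (\ref{mu}), and $2\mu_-/s^2=1/(N\mu_+)$.
\end{proof}

The arithmetic term comes from the next lemma. Let $U=\{S_\tau\ge b\}$.

\begin{lemma}\label{over}
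Let $f$ be a $C^1$ function on $[0,\infty)$ which vanishes on $[1,\infty)$, and
suppose that $f(t)$ and $f'(t)$ are $O_*(W(t,M))$. Then, with errors $O_*(1/s)$,
\begin{align*}
E[f(\tau/N);U]&\approx\int_0^1h(t)f(t)\,dt,\\
E[(S_\tau-b)f(\tau/N);U]&\approx
\frac1N\sum_{j=1}^{N-1}(hf)(j/N)\,\bigl(\rho_++\psi(b+pj)\bigr).
\end{align*}
\end{lemma}

\begin{proof}
For $j\in\zz$ put $y_j=\langle b+pj\rangle$. This sequence has period $N$. Since
$0<H<1$ and $H\equiv-pT\pmod1$, we have $y_{j+T}=\langle y_j-H\rangle$. Let
$Q(y)=y(1-y)/2$. Checking the cases $H<y_j$ and $H\ge y_j$ gives
\begin{align}
1_{\{H\ge y_j\}}&=H+y_{j+T}-y_j,\label{cob1}\\
(H-y_j)^+&=\tfrac12H^2+H\,(\tfrac12-y_j)+Q(y_{j+T})-Q(y_j).\label{cob2}
\end{align}
Summing (\ref{cob1}) over a period, we obtain
\beq\label{count}
\sum_{j=0}^{N-1}\Pr(H\ge y_j)=N\mu_+.
\eeq
If $\xi_1=q$, then $T=1$. Applying Lemma \ref{weights}(b) given $\xi_1=-p$, an
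event of probability $q$, and using (\ref{mu}), we get
\beq\label{short}
E(T\wedge N)/N=O_*(\mu_+/s).
\eeq
Since $q-S_{i\wedge T}$ is a nonnegative martingale, we also have
\beq\label{deep}
\Pr\bigl(\min_{i\le T}S_i\le-b\bigr)\le q/b=O_*(\mu_+/s).
\eeq

The only possible value of $S_j$ in $[b-1,b)$ is $x_j=b-y_j$. On $U$, let $j$ be
the first time at which $\max_{i<\tau}S_i$ is attained. Then $S_j=x_j$, and $\tau$
is the next strict ascending ladder epoch. So for $\phi(x)=1$ or $\phi(x)=x$,
\begin{multline*}
E[\phi(S_\tau-b)f(\tau/N);U]\\
=\sum_{j=1}^{N-1}\Pi(j,x_j)\,E\Bigl[\phi(H-y_j)f\Bigl(\frac{j+T}N\Bigr);\
H\ge y_j,\ \min_{i\le T}S_i>-sA-x_j\Bigr].
\end{multline*}
By Lemma \ref{ladder} and (\ref{hbound}), $\Pi(j,x_j)W(j/N,M)=O_*(1/(N\mu_+))$.
Also $W(t,M)$ decreases in $t$. We make three changes, each at a cost of
$O_*(1/s)$. We drop the condition on the minimum, by (\ref{deep}). We replace
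$f((j+T)/N)$ by $f(j/N)$, by (\ref{short}). We replace $\Pi(j,x_j)$ by
$h(j/N)/(N\mu_+)$, by Lemma \ref{ladder} and (\ref{count}). The result is
\beq\label{reduced}
\frac1{N\mu_+}\sum_{j\in\zz}(hf)(j/N)\,E[\phi(H-y_j);H\ge y_j].
\eeq
Here $hf$, extended by $0$ outside $[0,1]$, has Lipschitz constant $O_*(1)$. Thus
for any sequence with $|c_j|\le1$, shifting the index gives
$$
\frac1N\sum_j(hf)\Bigl(\frac jN\Bigr)(c_{j+T}-c_j)
=\frac1N\sum_j\Bigl[(hf)\Bigl(\frac{j-T}N\Bigr)-(hf)\Bigl(\frac jN\Bigr)\Bigr]c_j
=O_*\Bigl(\frac{T\wedge N}N\Bigr).
$$
Insert (\ref{cob1}) or (\ref{cob2}) into (\ref{reduced}). By (\ref{short}), the
differences $y_{j+T}-y_j$ and $Q(y_{j+T})-Q(y_j)$ contribute $O_*(1/s)$. The other
terms give the two assertions, since the Riemann sum of $hf$ differs from its
integral by $O_*(1/N)$.
\end{proof}

\begin{proposition}\label{central}
Parts $(a)$ and $(b)$ of Theorem $\ref{main}$ hold in the range $(\ref{range})$.
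\end{proposition}

\begin{proof}
In this proof $\approx$ means equality up to $O_*(s^{-2}e^{-2M^2})$. We now put
$$
V(t,y)=\sum_{i\ne0}(-1)^{i-1}g(1-t,\,2iM-y),\qquad K(t,y)=g(1-t,y)-V(t,y),
$$
keeping only $i=1$ if $A=\infty$. Then $\sqrt{2\pi}\,V(0,0)$ is $\beta(M)$,
respectively $\beta_+(M)$. Both functions solve $f_t+\frac12f_{yy}=0$, and
\beq\label{bdry}
K(t,M)=0,\qquad K_y(t,M)=-2h(1-t),\qquad K_{yyy}(t,M)=-4h'(1-t).
\eeq
By (\ref{Wprop}) and (\ref{gbound}), each derivative of $V$ is
$O_*(e^{-2M^2}W(t,y))$ for $t\ge0$ and $y$ within $1/s$ of $(-A,M)$. The same holds
for $K$ within $1/s$ of an endpoint.

Write $\tilde f=f+\kappa(1-t)f_{yyy}/(6s)$. Then
$\hat g(1-t,-y)=\tilde V(t,y)+\tilde K(t,y)$. By Lemmas \ref{edge} and
\ref{weights}(a),
$$
sE[u_{N-\tau}(-S_\tau);\tau<N]\approx E[\tilde V(Z_\tau)+\tilde K(Z_\tau);\tau<N].
$$
When (\ref{step}) is applied to $\tilde V$, the terms of order $1/N$ and $1/(Ns)$
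cancel. Also $\tilde V(1,y)=0$. So by Lemma \ref{weights}(a),
$$
E[\tilde V(Z_\tau);\tau<N]=E\tilde V(Z_{\tau\wedge N})\approx
V(0,0)+\frac\kappa{6s}V_{yyy}(0,0).
$$
On $U\cap\{\tau<N\}$, with $t=\tau/N$, (\ref{bdry}) gives
$$
\tilde K(Z_\tau)=-\frac2s\Bigl[(S_\tau-b)h(1-t)+\frac\kappa3(1-t)h'(1-t)\Bigr]
+O_*(s^{-2}e^{-2M^2}W_\tau).
$$
By (\ref{Wprop}) and (\ref{hbound}), Lemma \ref{over} applies to $e^{2M^2}h(1-t)$
and to $e^{2M^2}(1-t)h'(1-t)$. Hence
\beq\label{top}
E[\tilde K(Z_\tau);U,\tau<N]\approx
-\frac2s\Bigl[J(\rho_++\omega_N)+\frac\kappa3J_1\Bigr],
\eeq
where
$$
J=\int_0^1h(1-t)h(t)\,dt,\quad J_1=\int_0^1h(1-t)\,th'(t)\,dt,\quad
\omega_N=\frac1N\sum_{j=1}^{N-1}w\Bigl(\frac jN\Bigr)\psi(b+pj).
$$

In the two-sided case $K$ and $V$ are even in $y$, so $V_{yyy}(0,0)=0$. The
contribution of the lower boundary is (\ref{top}) for the reflected walk.
Reflection changes $\rho_+$ to $\rho_-$ and $\kappa$ to $-\kappa$. It preserves
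$\omega_N$, because $qj\equiv p(N-j)\pmod1$ and $w(t)=w(1-t)$. By Lemma
\ref{rholemma}, the total coefficient of $1/s$ is $-4J(\rho+\omega_N)$.

In the one-sided case let $\eta=h*h=h^+_{2M}$. Then $\eta(1)=J$ and
$V_{yyy}(0,0)=2\eta'(1)$. By symmetry, $\int_0^th(t-v)\,vh(v)\,dv=t\eta(t)/2$.
Differentiating at $t=1$ gives $\eta'(1)=J+2J_1$. The total coefficient of $1/s$ is
therefore
$$
\frac\kappa3(J+2J_1)-2J(\rho_++\omega_N)-\frac{2\kappa}3J_1=-2J(\rho+\omega_N).
$$
By (\ref{start}), (\ref{w}), and the last part of Lemma \ref{edge}, both expansions
hold with $\omega_N$ in place of $\omega$ or $\omega^+$.

It remains to evaluate $\omega_N$. We have $p=a/r+\ell/(rN)$. The terms with
$j\equiv i\pmod r$ form $1/r$ times a Riemann sum, of mesh $r/N$, for
$w(t)\psi(b+ai/r+\ell t/r)$. This function has total variation $O_*(1+|\ell|/r)$.
Summing over $i$ and using $\sum_{i=0}^{r-1}\psi(x+ai/r)=\psi(rx)$, we find
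$$
\omega_N=\frac1r\int_0^1w(t)\psi(rb+\ell t)\,dt+O_*\Bigl(\frac{r+|\ell|}N\Bigr).
$$
By (\ref{dir}) the error is $O_*(1/s)$.
\end{proof}

For larger $M$ a rough bound is enough. Part (b) below is needed only for Theorem
\ref{rmax}. The comparison with a Brownian first-passage density follows Massart's
treatment of the one-sample case \cite{Massart}.

\begin{lemma}\label{tail}
Let $m\le n$ and $d=M/s$. $(a)$ For all $M>0$,
$P^+_{m,n,M}\le Cs^3\exp(-2M^2-M^2d^2/3)$.
\par\noindent
$(b)$ For each $\varepsilon>0$ there is $c>0$ such that
$P^+_{m,n,M}\le\exp(-2M^2-cd)$ whenever $\kappa\ge\varepsilon$, $M\ge\ln s$, and $s$
is large enough.
\end{lemma}

\begin{proof}
We may assume $d\le1$ and, by symmetry, consider $G_n-F_m$. Let $X(u)$,
$0\le u\le n+1$, be a negative binomial process with $X(1)$ geometric, conditioned
on $X(n+1)=m$. Its unit increments form a uniform random composition of $m$. So at
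integers $u\le n$ it is distributed as the number of points of the first sample
below the $u$th smallest point of the second. Thus $P^+_{m,n,M}$ is at most the
probability that $u-nX(u)/m$ reaches $nd$ at some real time $u\le n$.

The first such time has the form $u=n(d+i/m)$ with $X(u)=i$. Tak\'acs' ballot
theorem \cite{Takacs} says that a nondecreasing step process $\chi$ with
$\chi(0)=0$ and exchangeable increments stays below the diagonal on $(0,u]$ with
conditional probability $(1-\chi(u)/u)^+$, given $\chi(u)$. Apply it to $nX/m$ with
time reversed. Given $X(u)=i$, the first passage occurs at $u$ with probability
$nd/u$. Therefore
$$
P^+_{m,n,M}\le\sum_{0\le i\le m(1-d)}\pi_i,\qquad
\pi_i=\frac{nd}{u+i}\binom{u+i}i\binom{N-u-i}{m-i}\Big/\binom Nm .
$$

Put $x=i/m$, $y=x+d$, $t=px+qy$, and $z=(x+t+y)/3=t-\kappa d/3$. Let
$\varphi(x)=x\ln x+(1-x)\ln(1-x)$ and $I=m\varphi(x)+n\varphi(y)-N\varphi(t)$. By
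Taylor's formula, $I=\frac12M^2E\varphi''(Y)$, where $Y$ has the triangular density
on $[x,y]$ with mode $t$. This variable has mean $z$ and variance at least
$d^2/24$. Since $\varphi''''\ge32$,
\beq\label{rate}
I\ge\frac{M^2}{2z(1-z)}+\frac{M^2d^2}3.
\eeq
For real $u\ge0$ we have $\binom{u+i}i\le(u+i)^{u+i}u^{-u}i^{-i}$. Also
$\binom Nmp^mq^n\ge c/s$ and $nd\le u+i$. Hence $\pi_i\le Cse^{-I}$. As
$m\le2s^2$, this proves (a).

For (b), fix $\delta>0$, small compared with $\varepsilon$. By (a) we may assume
$d<\delta$. The terms with $|z-\frac12|>\delta$ have sum at most
$Cs^3e^{-2M^2-8\delta^2M^2}=o(de^{-2M^2})$. For the others, Stirling's formula gives
$$
\pi_i=\frac{M}{m\sqrt{2\pi}\;t}\sqrt{\frac{t(1-t)}{x(1-x)y(1-y)}}\;e^{-I}\,
(1+O(s^{-2})).
$$
The last square root equals $(z(1-z))^{-1/2}e^{O(\delta d)}$, and
$z/t\le1-\varepsilon d/3$. So by (\ref{rate}),
$$
\pi_i\le m^{-1}\,2(1-z)w^+_M(z)\,e^{-2M^2-\varepsilon d/4}.
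$$
The function $2(1-z)w^+_M(z)$ has integral $1$. Its total variation is $O(M)$, since
$w_M^+$ is unimodal for $M\ge1$, with maximum $4M/\sqrt{2\pi}$. The points $z$ are
spaced $1/m$ apart, so the Riemann sum is at most $1+O(M/m)=1+o(d)$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem $\ref{main}$]
If $M\ge M_0$ and (\ref{range}) fails, then $s\le C(1+M)^{10}$. We have $P\le2P^+$,
and $\rho$, $\omega$, $\omega^+$ are bounded. By Lemma \ref{tail}(a), each term on
the left of (\ref{expansion}), and of its one-sided version, is then
$O_*(s^{-2}e^{-2M^2})$. With Proposition \ref{central} this proves (a) and (b).

Clearly $|\omega|\le1/(2r)$. If $\ell\ne0$, two integrations by parts and
(\ref{hbound}) give $\omega=O_*(1/(r\ell^2))$. The same holds for $\omega^+$. So
both are $O_*(1/s)$, and can be omitted, unless $r(1+|\ell|)^2\le\sqrt N$. For
$N\le X$ this leaves $O(\sqrt X)$ pairs $(r,\ell)$. For each of them there are at
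most $2r$ values of $a$. Given $a$, the equation $rm-aN=\ell$ determines $N$ modulo
$r$, and so has at most $2X/r$ solutions. This proves (c).
\end{proof}

\section{Treatment of particular sample sizes}\label{special}

\subsection{The function $\rho$}
We prove Proposition \ref{cusp}. Continuity on $(0,1)$ follows from Lemma
\ref{rholemma}. Since $\mu_-^2\le EH_-^2\le p\mu_-$, (\ref{mu}) gives
$p/4\le\rho_-\le p/2$. If $1/p$ is an integer, then $H_-\in\{0,p\}$ and
$\rho_-=p/2$. Now $\rho=\rho_-+(1-2p)/6$ gives part (a), including continuity at $0$.

For (b) we use (\ref{terms}). A monotone coupling shows that $ES_k^+/k$ is Lipschitz
in $p$, uniformly in $k$. Near $a/r$ the same is then true of $e_k$. So a change of
$\delta$ in $p$ changes $\sum_ke_k$ by
$O(\sum_k\min(|\delta|,k^{-5/2}))=O(|\delta|^{3/5})$. Apart from $-\sum_k e_k$ and a
smooth function, $\rho(p)$ equals $\Sigma(p)/(2\sqrt{2\pi pq})$, where by the
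Fourier series of $B_2$,
$$
\Sigma(p)=\sum_{k\ge1}\frac{B_2(kp)}{k^{3/2}}
=\frac1{\pi^2}\sum_{l\ge1}\frac{\chi(lp)}{l^2},\qquad
\chi(x)=\sum_{k\ge1}\frac{\cos2\pi kx}{k^{3/2}}.
$$
By the expansion of the polylogarithm at $1$, $\chi(x)+2\pi\sqrt{|x|}$ is analytic
for $|x|<1$. Hence $|\delta|^{-1/2}[\chi(la/r+l\delta)-\chi(la/r)]$ is bounded by
$C\sqrt l$. It tends to $-2\pi\sqrt l$ if $r$ divides $l$, and to $0$ otherwise. By
dominated convergence,
$$
|\delta|^{-1/2}\bigl[\Sigma(a/r+\delta)-\Sigma(a/r)\bigr]\to
-2\zeta(3/2)/(\pi r^{3/2}),
$$
and (b) follows.\qed

\subsection{Where the oscillation occurs}
We prove Theorem \ref{hodges}; the one-sided case is identical. By Theorem
\ref{main} and the continuity of $\rho$, $\Gamma=\rho(p_0)+\omega+o(1)$.

In case (a) we have $r+|\ell|\to\infty$. Otherwise $(a,r,\ell)$ would be constant
along a subsequence, and there $p_0=a/r$ and $\ell_0=\ell$. So $\omega\to0$ by
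Theorem \ref{main}(c). In the other cases we may eventually take $a/r=p_0$ and
$\ell=\ell_0$. Lattice values correspond to multiples $b$ of $\gcd(m,n)/N$. In case
(b) this means $rb\in\zz$, so $\omega=\psi(0)/r=-1/(2r)$.

In case (c), $w_M\to w_z$ in $L^1$, and so
$$
r\omega=\Omega(rb)+o(1),\qquad
\Omega(\theta)=\int_0^1w_z(t)\psi(\theta+\ell t)\,dt.
$$
Since $\gcd(m,n)$ divides $\ell$, the values of $rb$ are spaced $O(1/N)$ apart. A
bounded change in $b$ changes $M$ by $o(1)$. Thus $rb$ can be made to converge to
any point modulo $1$. The function $\Omega$ is continuous, periodic and odd, so it
remains to show that it is not constant. Let $\bar w$ be the periodic extension of
$w_z$ from $[0,1]$. Then
$$
\Omega'(\theta)=-1+\frac1{|\ell|}\sum_{i=0}^{|\ell|-1}
\bar w\Bigl(\frac{i-\theta}\ell\Bigr).
$$
The function $\bar w$ is positive and real analytic off the integers, and all its
derivatives vanish at the integers. So exactly one summand fails to be analytic at
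$\theta=0$. Hence $\Omega'$ is not identically zero.\qed

\begin{remark}
For $n=m+1$, (\ref{wcdf}) gives the oscillation in closed form. If
$\theta=\langle2sM\rangle<1$, then
\beq\label{plusone}
\omega^+=\tfrac12\Phi\bigl(M(2\theta-1)/\sqrt{\theta(1-\theta)}\bigr)-\tfrac12\theta.
\eeq
\end{remark}

\subsection{Point probabilities}
We prove Theorem \ref{local}. We may assume that $s$ is large, since otherwise the
assertion is just a bound $O(1/N)$. That bound holds because the time of the maximum
is uniform modulo $N$, by cyclic symmetry, and must equal $j$ on the event in
question. Indeed $b=k/N$, so $S_i=b$ is possible only if $i\equiv j\pmod N$. If
$j=0$, both the probability and $w_M^+(0)$ vanish.

Otherwise, cut the path at time $j$ and read its second part backwards. With
$A=\infty$,
$$
\Pr(KS^+_{m,n}=M)=\Pi(j,b)\,\bar\Pi(N-j,b)/u_N(0),
$$
where bars refer to the reflected walk. We have $\mu_-=\bar\mu_+\Pr(H_->0)$. Now
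$H_-=0$ requires $T_-\ge N$, which has probability $O(1/s)$ by Lemma
\ref{weights}(b). Hence $N^2\mu_+\bar\mu_+=\frac12Ns^2(1+O(1/s))$. Lemmas
\ref{edge} and \ref{ladder} give
$$
\Pr(KS^+_{m,n}=M)=\frac{2\sqrt{2\pi}}{Ns}\bigl(h^+_M(j/N)h^+_M(1-j/N)+O(1/s)\bigr),
$$
which is the assertion.\qed

\subsection{The largest ratio to the DKWM bound}
We prove Theorem \ref{rmax}, starting with (b). If $\gamma=\rho(p_0)$, then
$\gamma\ge1/8$ by Proposition \ref{cusp}(a). Let $p=a_0/r_0$. Then $H_-$ is a
multiple of $1/r_0$, so $\rho_-\ge1/(2r_0)$ and $\gamma\ge\kappa/6$, with equality
if $a_0=1$. This settles $p\le1/3$. If $1/3<p<1/2$, then $r_0\ge5$ and
$\rho\ge(\mu_++\mu_-)/4\ge\sqrt{pq/8}>1/6$. So $\gamma>1/15$, and (b) is proved.

Let $R(M)=P_{m,n,M}/(2e^{-2M^2})$ and $M_*=\sqrt{(\ln s)/6}$. For
$1/4\le M\le\ln s$, Theorem \ref{main} gives, uniformly,
\beq\label{R}
1-R(M)=\Theta e^{-6M^2}+\frac{4M}s(\rho+\omega)\bigl(1+O(e^{-6M^2})\bigr)+o(1/s),
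\eeq
where $1-e^{-10M^2}\le\Theta\le1$.

In part (a), $\rho+\omega\to\gamma$ uniformly over the lattice values in this range.
For fixed $p$ we have $\omega=-1/(2r_0)$. For irrational $p_0$ we have
$|\omega|\le1/(2r)\to0$. For $p_0=0$, either $a\ge1$ and $1/r\le p+N^{-1/2}$, or
$a=0$, $\ell=m$, and Theorem \ref{main}(c) applies.

At a lattice value $M=M_*+O(1/s)$, (\ref{R}) gives $1-R(M)\sim4\gamma M_*/s$. Fix
$0<\varepsilon<1$. For $(1-\varepsilon)M_*\le M\le\ln s$ it gives
$1-R(M)\ge(4\gamma-o(1))M/s$. For all other $M$, $1-R(M)$ is of larger order than
$M_*/s$. This follows from $R(M)\le e^{1/8}/2$ if $M\le1/4$, from the first term of
(\ref{R}) if $1/4\le M\le(1-\varepsilon)M_*$, and from Lemma \ref{tail}(b) if
$M\ge\ln s$. Thus $1-r_{\max}\sim4\gamma M_*/s$, and the maximum is attained at
$M\sim M_*$. This is (a).

For (c), let $n=m+1$, so that $r=2$, $\ell=-1$, and $\rho(p)\to1/4$. Fix
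$0<\varepsilon<1/2$, and choose lattice values $M=M_*+O(1/s)$ with
$2b\to\frac12-\varepsilon$ modulo $1$. As $M\to\infty$, the density $w_M^+$
concentrates at $1/2$, by (\ref{wcdf}). So does $w_M$, because $h_M\le h_M^+$ and
$\beta'\sim2\beta_+'$. Hence
$\omega\to\frac12\psi(-\varepsilon)=-\frac14+\frac\varepsilon2$, and (\ref{R}) gives
$1-r_{\max}(m,m+1)\le(2\varepsilon+o(1))M_*/s$. For small $\varepsilon$, comparison
with (a) for $n=2m$ proves (c).\qed

\subsection{Stephens' approximation}
Stephens \cite{Stephens} proposed a modification of the one-sample statistic. Its
two-sample form gives the approximation
$S_{\rm pli}=\beta(M(1+0.12/s+0.11/s^2))$. Wei and Dudley found that it works well
for $m=20$ or $21$ and $n=500$, and asked whether this is generally so for $m\ll n$
\cite[Subsection 3.4]{WD}. By Theorem \ref{main}, for $M$ in a compact subset of
$(0,\infty)$,
$$
S_{\rm pli}-P_{m,n,M}=\beta'(M)\,(0.12M-\rho(p)-\omega)/s+O(1/N_e).
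$$
If $m\to\infty$ and $n/m\to\infty$, then $\rho+\omega\to1/6$, and therefore
$$
\frac{S_{\rm pli}-P_{m,n,M}}{\beta(M)-P_{m,n,M}}\to1-0.72M.
$$
The limit is about $0.02$ at level $0.05$ and $-0.17$ at level $0.01$. So the answer
is asymptotically yes at the usual levels. However, the error is $o(1/s)$ only at
$M=25/18$, whereas that of $\beta(M+1/(6s))$ is $o(1/s)$ at every level.

\appendix
\section{Comparison with exact values}
The table below is an illustration and is not used in the proofs. In it
$M=sk/\mathrm{lcm}(m,n)$, the exact probabilities are from \cite{WD}, and the last
column is $\beta(M+(\rho+\omega)/s)$. For $n=m+1$ we approximated $\omega$ by
(\ref{plusone}), and $\rho$ by Proposition \ref{cusp}(b) at $1/2$ with the $o(1)$
dropped. For $p=2/5$, the Wiener--Hopf factorization shows that, given $H_->0$,
$5H_-$ equals $1$ or $2$ with probabilities $1+x_0$ and $-x_0$. Here
$x_0\doteq-0.72212$ is the real root of $2x^3+4x^2+6x+3$. This gives
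$\rho(2/5)\doteq0.2172$.

\medskip
\begin{center}\small
\begin{tabular}{rrrlllll}
$m$&$n$&$k$&$\rho+\omega$&exact&$\beta(M)$&$S_{\rm pli}$&Theorem \ref{main}\\ \hline
25&50&16&.056&.0607&.0659&.0513&.0613\\
20&500&150&.173&.0506&.0628&.0497&.0508\\
100&500&73&.111&.0534&.0573&.0517&.0537\\
400&600&104&.117&.0521&.0544&.0512&.0522\\
39&40&457&.268&.0497&.0675&.0539&.0489\\
399&400&15066&.335&.0500&.0569&.0533&.0501\\
499&500&21216&.230&.0500&.0540&.0509&.0499\\ \hline
\end{tabular}
\end{center}

\begin{thebibliography}{99}
\bibitem{Borovkov} A. A. Borovkov (1962)$^*$. ``On the problem of two samples.''
\emph{Izv. Akad. Nauk SSSR Ser. Mat.} \textbf{26}, 605--624 [Russian].

\bibitem{Borovskikh} Yu. V. Borovskikh (1975)$^*$. ``Complete asymptotic expansions
for the problem of two samples.'' \emph{Zap. Nauchn. Sem. LOMI} \textbf{53}, 4--53
[Russian].

\bibitem{DTW1} D. Denisov, A. Tarasov, V. Wachtel (2024). ``Berry--Esseen inequality
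for random walks conditioned to stay positive.'' arXiv:2412.08502.

\bibitem{DTW2} D. Denisov, A. Tarasov, V. Wachtel (2026). ``Corrected diffusion
approximation for random walks conditioned to stay positive.'' arXiv:2602.18120.

\bibitem{Feller} W. Feller (1971). \emph{An Introduction to Probability Theory and
Its Applications}, Vol. II, 2nd ed. Wiley, New York.

\bibitem{GK} B. V. Gnedenko, V. S. Korolyuk (1951)$^*$. ``On the maximum discrepancy
between two empirical distributions.'' \emph{Dokl. Akad. Nauk SSSR} \textbf{80},
525--528 [Russian].

\bibitem{Hodges} J. L. Hodges (1958)$^*$. ``The significance probability of the
Smirnov two-sample test.'' \emph{Ark. Mat.} \textbf{3}, 469--486.

\bibitem{Keener} R. Keener (2013). ``Improving Brownian approximations for boundary
crossing problems.'' arXiv:1301.7625.

\bibitem{Kemperman} J. H. B. Kemperman (1959)$^*$. ``Asymptotic expansions for the
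Smirnov test and for the range of cumulative sums.'' \emph{Ann. Math. Statist.}
\textbf{30}, 448--462.

\bibitem{Korolyuk} V. S. Korolyuk (1955)$^*$. ``Asymptotic expansions for the
criteria of fit of A. N. Kolmogorov and N. V. Smirnov.'' \emph{Izv. Akad. Nauk SSSR
Ser. Mat.} \textbf{19}, 103--124 [Russian].

\bibitem{Lai} T. L. Lai (1976). ``Asymptotic moments of random walks with
applications to ladder variables and renewal theory.'' \emph{Ann. Probab.}
\textbf{4}, 51--66.

\bibitem{Massart} P. Massart (1990). ``The tight constant in the
Dvoretzky--Kiefer--Wolfowitz inequality.'' \emph{Ann. Probab.} \textbf{18},
1269--1283.

\bibitem{Siegmund} D. Siegmund (1979). ``Corrected diffusion approximations in
certain random walk problems.'' \emph{Adv. Appl. Probab.} \textbf{11}, 701--719.

\bibitem{SY} D. Siegmund, Y.-S. Yuh (1982). ``Brownian approximations to first
passage probabilities.'' \emph{Z. Wahrsch. Verw. Gebiete} \textbf{59}, 239--248.

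\bibitem{Smirnov} N. V. Smirnov (1944)$^*$. ``Approximate laws of distribution of
random variables from empirical data.'' \emph{Uspekhi Mat. Nauk} \textbf{10},
179--206 [Russian].

\bibitem{Stephens} M. A. Stephens (1970)$^*$. ``Use of the Kolmogorov--Smirnov,
Cram\'er--von Mises and related statistics without extensive tables.''
\emph{J. Roy. Statist. Soc. Ser. B} \textbf{32}, 115--122.

\bibitem{Takacs} L. Tak\'acs (1967). \emph{Combinatorial Methods in the Theory of
Stochastic Processes}. Wiley, New York.

\bibitem{WD} F. Wei, R. M. Dudley (2011). ``Dvoretzky--Kiefer--Wolfowitz
inequalities for the two-sample case.'' arXiv:1107.5356. Shorter version:
\emph{Statist. Probab. Lett.} \textbf{82} (2012), 636--644.

\medskip\noindent
$^*$ Our account of the starred papers is secondhand. No proof here depends on them.
\end{thebibliography}
\end{document}
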